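# The Tradeoff between Data Passes and Common Directions in Regularized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The common-directions method saves data passes by caching the products of the data matrix with its search directions. One pass can compute many such products, so we ask how many passes additional directions can save. We prove a lower bound for all randomized algorithms that access the data through products with the data matrix or its transpose. It covers ridge regression, logistic regression and L2-loss SVM with $n$ features and condition number $\kappa\ge2$, for large $n$ and small relative error $\epsilon$.

With $b\le n$ products per pass, $\Theta(\min\{n/b,\sqrt\kappa\log(1/\epsilon)\})$ passes are necessary and sufficient. For ridge regression, the upper and lower bounds asymptotically differ by a factor of at most $e/(e-1)$, apart from rounding. With passes of any width but at most $(1-\gamma)n$ products in total, for fixed $\gamma$, one needs about $\gamma$ times the worst-case number of passes of conjugate gradients, or more. For ridge regression with small $\gamma$, $\kappa\ge\gamma^{-4}$ and sufficiently large $n$, randomly chosen common directions attain this bound within a factor $O(\log(1/\gamma))$.

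## 1. Introduction

We study the regularized empirical risk minimization (ERM) problem

$$\min_{w\in\mathbb R^n}\quad f(w)\equiv\frac12w^\top w+C\sum_{i=1}^l\xi(y_i x_i^\top w),\tag{1}$$

where $C>0$, $y_i\in\{-1,1\}$, and $x_i^\top$ is the $i$th row of the data matrix $X$. When $X$ is on disk or spread over machines, the training cost depends mainly on how often it is read.

The common-directions method of Wang, Lee and Lin (2019) keeps a basis $P$ of the past gradients and caches $XP$. It can then minimize $f$ over $w_0+\operatorname{range}(P)$ without reading the data. With exact subproblem solutions, it converges in $O(\sqrt\kappa\log(1/\epsilon))$ iterations and terminates within $n$ iterations.

Its authors point out that directions other than gradients may be added to $P$. This is attractive because multiplying $X$ by $b$ vectors takes no more passes than multiplying it by one. The termination bound then improves to $\lceil n/b\rceil$ passes. Can the linear rate improve too? The optimality result they quote concerns only methods confined to the span of the gradients, so it does not answer this question.

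We show that the gain depends on the fraction of the dimension that has been cached. On our instances, after $k\le(1-\delta)n$ products, a pass of any width is worth at most about $1/(1-k/n)$ passes of the conjugate gradient (CG) method. Thus $o(n)$ products give no asymptotic gain in the worst case, however they are chosen. For ridge regression we also give an algorithm showing that this dependence on $k/n$ is right up to a logarithmic factor. Earlier randomized lower bounds count single products, and they either lose logarithmic factors or need a dimension at least quadratic in the number of products.

Section 2 states the model and the lower bound, and Section 3 constructs the hard instances. Section 4 gives the algorithm. Section 5 compares our results with earlier work, and Sections 6 and 7 discuss their scope. The longer proofs are in the appendices.

## 2. A Lower Bound on Data Passes

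We work with the following problems.

**Assumption 1** *The loss $\xi(z)$ is the squared loss $(1-z)^2$, the squared-hinge loss $\max\{1-z,0\}^2$, or the logistic loss $\log(1+e^{-z})$. With $L\equiv\xi''(0)$, the data satisfy $1+CL\|X\|^2\le\kappa$ for a given $\kappa\ge2$.*

In each case $\xi'$ is $L$-Lipschitz, so $f$ is $1$-strongly convex and $\kappa$-smooth. Let $w^*$ be its minimizer. For a given starting point $w_0\neq w^*$, define

$$\operatorname{err}(w)\equiv\frac{f(w)-f(w^*)}{f(w_0)-f(w^*)},\qquad \rho\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $\kappa\ge2$ we have $2/\sqrt\kappa\le\log(1/\rho)\le2.5/\sqrt\kappa$.

An *algorithm* knows everything about the problem except $X$. In a *pass of width $b$*, it chooses a matrix $V$ with $b\ge1$ columns and asks for either $XV$ or $X^\top V$. This counts as $b$ *products*. All choices, including the widths, may be randomized and may depend on earlier passes. Arithmetic is exact, and memory and other computation are free. We write $k_i$ for the number of products in the first $i$ passes, with $k_0=0$.

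The common-directions method with exact subproblem solutions fits this model.

> **Algorithm 1: Common-directions method with an initial cache**
>
> Given $w_0$ and a possibly empty matrix $P$, compute $Xw_0$ and $XP$ in one pass.
>
> For $j=0,1,\dots$:
> 1. Use the cache to find the minimizer $w^{(j)}$ of $f$ over $w_0+\operatorname{range}(P)$.
> 2. Compute $\nabla f(w^{(j)})$ by one pass with $X^\top$.
> 3. Append this gradient to $P$, and update $XP$ by one pass with $X$.

If $P$ starts empty, then $\operatorname{err}(w^{(j)})\le2(1-\kappa^{-1/2})^j$ (Wang et al., 2019, Theorem 5 and inequality (74)). For the squared loss the iterates are those of CG, so $\operatorname{err}(w^{(j)})\le4\rho^{2j}$ (Nocedal and Wright, 2006, Chapter 5). Also, $n$ products reveal all of $X$. Hence, with width $b$, error $\epsilon$ is reached within

$$\min\Big\{\Big\lceil\frac nb\Big\rceil,\ 2\sqrt\kappa\log\frac2\epsilon+3\Big\}\quad\text{or}\quad\min\Big\{\Big\lceil\frac nb\Big\rceil,\ \frac{\log(4/\epsilon)}{\log(1/\rho)}+3\Big\}\tag{2}$$

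passes, for all three losses and for the squared loss, respectively. Our main result limits any improvement on these bounds.

**Theorem 2** *For every $\delta\in(0,1)$ there are $c\in(0,1)$ and $n_0$, depending only on $\delta$, with the following property. Fix one of the three losses, $C>0$, $\kappa\ge2$ and $n\ge n_0$, and put $\bar n\equiv(1-\delta)n$. There are labels, a starting point, and a random matrix $X$ that always satisfies Assumption 1, such that every algorithm making at most $\bar n$ products returns, with probability at least $0.9$, a point $\hat w$ with*

$$\operatorname{err}(\hat w)\ge c\,\rho^{\min\{k_t,D\}},\qquad D\equiv\sum_{i=1}^t\frac1{1-k_{i-1}/\bar n}.\tag{3}$$

*Here $t$ is the number of passes made.*

*One can take $l=2n+1$ and $w_0=0$. For the logistic and squared-hinge losses, one can instead require whitened data, $CLX^\top X=(\kappa-1)I$, using a larger $l$ and a nonzero $w_0$. In both versions $\|w_0-w^*\|$ can be made arbitrarily small.*

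**Corollary 3** *In this setting, let $0<\epsilon<c$ and $T\equiv\log(c/\epsilon)/\log(1/\rho)$. Suppose an algorithm makes at most $t$ passes and, on every instance, reaches error at most $\epsilon$ with probability at least $1/2$.*

*(a) If all its passes have width at most $b$, then*

$$t\ge\frac{\bar n}b\big(1-e^{-bT/\bar n}\big)\ge\Big(1-\frac1e\Big)\min\Big\{\frac{\bar n}b,\,T\Big\}.\tag{4}$$

*(b) If it makes at most $(1-\gamma)n$ products, where $\delta<\gamma<1$, then $t\ge(\gamma-\delta)T$.*

**Proof** In (a) we may assume $tb<\bar n$. In either case, success and (3) then occur together with positive probability, which forces $D\ge T$. For (a), comparison with an integral gives $D\le-(\bar n/b)\log(1-tb/\bar n)$. For (b), each term of $D$ is at most $1/(\gamma-\delta)$. ∎

By (2) and (4), the optimal number of passes is $\Theta(\min\{n/b,\sqrt\kappa\log(1/\epsilon)\})$ for all $1\le b\le n$, once $n$ and $1/\epsilon$ exceed absolute constants.

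For the squared loss, let $n\to\infty$ and $\epsilon\to0$, with $\delta\to0$ slowly enough. Apart from rounding $n/b$, the ratio of (2) to the first bound in (4) is then at most $e/(e-1)+o(1)$. It tends to $1$ if $bT/n$ tends to $0$ or to $\infty$.

## 3. Construction of Regularized Empirical Risk Minimization Problems

We first give a hard quadratic function, and then realize it with training data.

### 3.1 A Quadratic Problem

Let $Q$ be a uniformly distributed (Haar) orthogonal $N\times N$ matrix, and let $e_1$ be the first coordinate vector. For $0<r<1$, define

$$\phi(w)\equiv\frac12\|w\|^2+\frac{r\|(I-Q)w\|^2}{2(1-r)^2}-e_1^\top w=\frac{\|(I-rQ)w\|^2}{2(1-r)^2}-e_1^\top w,\tag{5}$$

and let $\phi^*$ be its minimum.

**Proposition 4** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds when $n\ge n_0$, $N\in\{n-1,n\}$ and $0.1\le r\le1-1/N$. Every algorithm that accesses $Q$ by passes, with at most $\bar n$ products, returns with probability at least $0.9$ a point $w$ satisfying*

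$$\phi(w)-\phi^*\ge c\,r^{\min\{k_t,D\}}(\phi(0)-\phi^*).$$

Appendices A and B contain the proof. Minimizing $\phi$ solves two linear systems, with matrices $I-rQ$ and $I-rQ^\top$. After the known part of $Q$ is eliminated, these systems keep their form, with the scalar $r$ replaced by a known matrix $Z$. A pass of any width can shrink the product of the two reduced right-hand-side norms by roughly one factor of the root mean square singular value of $Z$. A determinant potential limits how far earlier products can reduce that factor.

### 3.2 Proof of Theorem 2 with $l=2n+1$

Rescaling $X$ and $w$ reduces the problem to $C=1$. Put

$$N=n,\qquad r=\Big(1-\frac1N\Big)\rho,\qquad a^2=\frac r{2L(1-r)^2},\qquad\Lambda=\frac{\kappa-1}L.$$

Then $r\ge0.1$ for large $N$. Since $\kappa-1=4\rho/(1-\rho)^2$ and $r<\rho$, we have $8a^2<\Lambda$.

Use each row of $a(I-Q)$ twice, once with each label. Add the row $\theta'e_1^\top$ with label $1$, where $\theta'=\theta/|\xi'(0)|$ and $\theta>0$ is small. Then $\|X\|^2\le8a^2+\theta'^2\le\Lambda$, so Assumption 1 holds. Each pass with $X$ or $X^\top$ can be simulated by a pass of the same width with $Q$ or $Q^\top$.

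Let $\phi_\theta(w)=(f(\theta w)-f(0))/\theta^2$. This function is $1$-strongly convex, vanishes at $0$, and has gradient $-e_1$ there. Thus any $w$ with $\|w\|>2$ is worse than the starting point. In particular, $\|w^*\|\le2\theta$.

Since $\xi(z)+\xi(-z)=2\xi(0)+Lz^2+O(z^4)$ near zero, $\phi_\theta\to\phi$ as $\theta\to0$, uniformly over $\|w\|\le2$ and over $Q$. The lower bound in Proposition 4 is always at least $cr^n/(2\kappa)$. A sufficiently small $\theta$, chosen independently of $Q$ and of the algorithm, therefore transfers that bound to $f$ with $c$ halved.

Finally, $r^x\ge\rho^x/e$ for $0\le x\le N-1$, and $k_t\le N-1$. This proves (3). ∎

### 3.3 Proof of Theorem 2 for Whitened Data

Apply the construction above with $N=n-1$, and call its objective $f_1$. Add a last feature that is zero on all existing rows. Choose a fixed $N\times N$ matrix $F$ with

$$2F^\top F=(\Lambda-8a^2)I-\theta'^2e_1e_1^\top .$$

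Add the following rows, all with label $1$:

- the two rows $(\pm x^\top,\sqrt{\Lambda/(8N)})$ for each row $x^\top$ of $a(I+Q)$ and of $F$;
- $l'$ copies of $(0,\sqrt{\Lambda/(2l')})$.

Because $(I-Q)^\top(I-Q)+(I+Q)^\top(I+Q)=4I$, we obtain $X^\top X=\Lambda I$. Each product can still be simulated by one product with $Q$ or $Q^\top$.

Writing $w=(w',w_n)$, the objective is $f_1(w')+f_2(w_n)+f_3(w)$. Here

$$f_2(x)=\tfrac12x^2+l'\xi\big(x\sqrt{\Lambda/(2l')}\big),$$

and $f_3\ge0$ is the loss on the first group of new rows. For each fixed $x$, $f_2'(x)\to-\infty$ as $l'\to\infty$, so the minimizer $\bar x$ of $f_2$ tends to infinity. Both classification losses vanish at $+\infty$. Hence $f_3(w',\bar x)\to0$ uniformly over $\|w'\|\le2\theta$ and over $Q$.

Take $w_0=(0,\bar x)$. Uniformly in $w$ and $Q$,

$$f(w)-f(w^*)\ge f_1(w')-\min f_1-o(1),\qquad f(w_0)-f(w^*)\le f_1(0)-\min f_1+o(1).$$

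For large $l'$, (3) follows with $c$ halved again. Strong convexity also gives $\|w_0-w^*\|^2\le\theta^2+o(1)$. ∎

## 4. Common-directions Method with a Random Initial Cache

Corollary 3(b) allows a cache that omits a fraction $\gamma$ of the dimension to reduce the passes by a factor $\gamma$. For ridge regression, nearly this saving is possible on every instance.

**Theorem 5** *There are absolute constants $\gamma_0,C_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, let Assumption 1 hold with the squared loss and $\kappa\ge\gamma^{-4}$, and let $n$ be sufficiently large in terms of $\gamma$. A randomized procedure builds an initial cache for Algorithm 1 using at most $(1-\gamma)n$ products and a number of passes bounded in terms of $\gamma$ alone. With probability at least $0.9$, for every $0<\epsilon\le1/2$, Algorithm 1 then reaches error $\epsilon$ within*

$$C_0\,\gamma\log(1/\gamma)\sqrt\kappa\,\log(1/\epsilon)$$

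*further passes, each of width one.*

The procedure first estimates how many Hessian eigenvalues are small. If there are few, it caches an approximation of their eigenspace, which raises the bottom of the remaining spectrum. If there are many, it caches a uniformly random subspace. Appendix C gives the details.

Fix a small $\gamma$ and $\kappa\ge\gamma^{-4}$, then a sufficiently small $\epsilon$, and let $n$ be large in terms of all three. Apply Theorem 5 with $2\gamma$, leaving room for the later products, and Corollary 3(b) with $\delta=\gamma/2$. Under a total budget of $(1-\gamma)n$ products, the optimal number of passes for ridge regression lies between

$$\Omega\big(\gamma\sqrt\kappa\log(1/\epsilon)\big)\quad\text{and}\quad O\big(\gamma\log(1/\gamma)\sqrt\kappa\log(1/\epsilon)\big).$$

## 5. Related Works

### 5.1 Lower Bounds for Matrix-vector Products

The classical bounds of Nemirovski and Yudin (1983) and Nesterov (2003) concern deterministic algorithms or algorithms restricted to a linear span. Nesterov's chain function corresponds, up to boundary terms, to (5) with a shift in place of $Q$.

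For randomized algorithms, Braverman et al. (2020) used Wishart matrices to show that nearly linearly many products in the dimension can be necessary. Wu and Fang (2026) obtained such a bound with access to a matrix and its transpose. These bounds for linear systems lose logarithmic factors and do not give the factor $\log(1/\epsilon)$.

The closest results are those of Dereziński, Epperly and Meyer (2026) and Shamir (2026), building on Chewi et al. (2024). They prove that $\Omega(\sqrt\kappa\log(1/\epsilon))$ products are necessary. The former need a large dimension and raise the question of smaller ones. The latter needs a dimension quadratic in the number of products.

Dividing these bounds by $b$ gives only $\Omega(\sqrt\kappa\log(1/\epsilon)/b)$ passes. Their block Krylov arguments also control polynomial degree, but they use about $t$ eigenvalues, each with multiplicity exceeding the number of products. A direct adaptation to $t$ wide passes would therefore need $n\gtrsim bt^2$. Theorem 2 needs only $n\ge bt/(1-\delta)$, and no positive error bound can hold when $bt\ge n$.

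### 5.2 Parallel and Distributed Optimization

Nemirovski (1994) and Diakonikolas and Guzmán (2020) bound the number of rounds of parallel queries to a local oracle. Their model does not cover ours, since a cached product $XP$ reveals the objective on a whole subspace. Arjevani and Shamir (2015) bound communication rounds under a structural restriction on the iterates. Lee et al. (2017) study other choices of common directions for distributed training.

### 5.3 Sources of the Techniques

Tracking the unrevealed part of a random matrix through a Schur complement follows Braverman et al. (2020). Dereziński et al. (2026) use a Haar matrix in a related way for algorithms without transpose access. Our matrix $Z$ is a characteristic function of a partial isometry (Sz.-Nagy and Foias, 1970). The moving shift in our potential is reminiscent of the barrier method of Batson et al. (2012).

Theorem 5 combines deflated CG (Nicolaides, 1987), randomized subspace iteration (Halko et al., 2011), and randomized trace estimation (Girard, 1989).

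## 6. Discussion

A sweep that computes $XP$ and then $X^\top V$, with $V$ depending on $XP$, counts as two passes. Our bounds therefore apply, within a factor of two, to blocks of gradients and Hessian-vector products. They say nothing once about $n$ products have been made. In particular, they do not restrict methods that form the full Hessian or process every instance individually.

The bound (3) does not weaken as $w_0$ approaches $w^*$. It implies $\|\hat w-w^*\|\ge\sqrt{c\rho^n/\kappa}\,\|w_0-w^*\|$, while the Hessian Lipschitz constants of the logistic instances in Section 3.2 stay bounded as $\theta\to0$. Thus closeness to the optimum cannot guarantee quadratic convergence within $(1-\delta)n$ products. This limits any strengthening of Theorem 4 of Wang et al. (2019), which gives quadratic convergence after an unspecified iteration.

## 7. Conclusions

For three standard losses, large $n$ and small $\epsilon$, the better of two simple strategies is optimal up to a constant at every pass width: run the common-directions method, or cache the entire data matrix. For ridge regression the constant is asymptotically at most $e/(e-1)$, apart from rounding. We have not determined the exact constant when $n/b$ and $\sqrt\kappa\log(1/\epsilon)$ are comparable, or whether the factor $\log(1/\gamma)$ in Theorem 5 is necessary.

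## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. In *COLT*, 2026. arXiv:2602.04842.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

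D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numerische Mathematik*, 56, 1989.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

C.-P. Lee, P.-W. Wang, W. Chen, and C.-J. Lin. Limited-memory common-directions method for distributed optimization and its application on empirical risk minimization. In *SDM*, 2017.

I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, second edition, 1995.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

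Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2003.

R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM Journal on Numerical Analysis*, 24, 1987.

J. Nocedal and S. Wright. *Numerical Optimization*. Springer, second edition, 2006.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

P.-W. Wang, C.-P. Lee, and C.-J. Lin. The common-directions method for regularized empirical risk minimization. *Journal of Machine Learning Research*, 20:1–49, 2019.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## Appendix A. Analysis of Passes over a Random Orthogonal Matrix

In Appendices A and B, $K$ denotes positive constants that depend only on $\delta$ and may change between occurrences. The dimension $N$ is large in terms of $\delta$. Put

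$$\lambda=\log(1/r)\in[1/N,\log10],\qquad J=\lfloor(1-\delta/4)N\rfloor.$$

We write $\Pi_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$.

At any time, $Q$ is known on the orthogonal complement of a subspace $\mathcal U$. Let $\mathcal V=Q\mathcal U$. Initially both subspaces are $\mathbb R^N$. A *forward round* names a nonzero subspace $\mathcal S\subseteq\mathcal U$ and reveals $Q$ on it. A *backward round* reveals $Q^\top$ on a nonzero subspace $\mathcal S\subseteq\mathcal V$. Every pass either reveals nothing or amounts to one round of dimension at most its width.

A round can be carried out in $\dim\mathcal S$ *steps*. Each step reveals a pair of unit vectors $u\in\mathcal U$ and $v=Qu$, and may be chosen using the earlier steps. A subscript $j$ refers to the state after $j$ steps, and $d=d_j=N-j$.

By invariance of Haar measure and induction on the steps, $Q|_{\mathcal U}$ is, given the past and the algorithm's random seed, a uniform isometry onto $\mathcal V$. Thus in a forward step, $u$ is determined by the past and $v$ is uniform on the unit sphere of $\mathcal V$.

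Define $s=(I-rQ)^{-1}e_1$ and $s'=(I-rQ^\top)^{-1}e_1$, together with the known quantities

$$R=\big(I-rQ(I-\Pi_{\mathcal U})\big)^{-1},\quad Z=r\Pi_{\mathcal U}R|_{\mathcal V},\quad g=\Pi_{\mathcal U}Re_1,\quad h=\Pi_{\mathcal V}R^\top e_1.$$

Initially $Z=rI$ and $g=h=e_1$. Transposing $Q$ exchanges $(\mathcal U,u,Z,g,s)$ with $(\mathcal V,v,Z^\top,h,s')$, so it suffices to calculate for forward steps.

**Lemma 6** *We have $\|Z\|\le r$ and $\|g\|,\|h\|\le N$. Moreover, $g^\top s\ge\|g\|^2/2$ and $h^\top s'\ge\|h\|^2/2$.*

**Proof** For $v\in\mathcal V$, the vector $x=Rv$ is the orthogonal sum of $v$ and $rQ(I-\Pi_{\mathcal U})x$. Therefore

$$\|\Pi_{\mathcal U}x\|^2=\|v\|^2-(1-r^2)\|(I-\Pi_{\mathcal U})x\|^2\le\|v\|^2,$$

so $\|Z\|\le r$. Also $\|R\|\le1/(1-r)\le N$.

The identity $s=R(e_1+rQ\Pi_{\mathcal U}s)$ gives $\Pi_{\mathcal U}s=g+ZQ\Pi_{\mathcal U}s$. Hence $\|\Pi_{\mathcal U}s-g\|\le\|\Pi_{\mathcal U}s\|$. Squaring proves the claim for $g$, and symmetry gives the claim for $h$. ∎

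For $\tau\in(0,1]$, define on $\mathcal U$

$$G=\tau I+(1-\tau)ZZ^\top,\qquad\langle x,y\rangle=x^\top G^{-1}y,\qquad B=\langle g,g\rangle.$$

For a step revealing $(u,v)$, with $g\neq0$, put $\zeta=Zv$ and

$$z=u^\top\zeta,\quad\alpha=\langle u,u\rangle,\quad\beta=\langle\zeta,\zeta\rangle,\quad\mu=\langle u,\zeta\rangle,\quad p=\frac{\langle u,g\rangle}{\sqrt B},\quad q=\frac{\langle\zeta,g\rangle}{\sqrt B}.$$

Then $|z|\le r$. Since $\tau I\preceq G\preceq I$ and $G\succeq\zeta\zeta^\top$,

$$1\le\alpha\le1/\tau,\qquad p^2\le\alpha,\qquad q^2\le\beta\le1.\tag{6}$$

Primes denote the corresponding quantities for $Q^\top$. For example, $G'=\tau I+(1-\tau)Z^\top Z$ and $B'=h^\top G'^{-1}h$. We have $\det G'=\det G$, $z'=z$ and $\mu'=\mu$. A subscript $+$ denotes the value after the step, at the same $\tau$.

**Lemma 7** *Let $\Phi=(1-\mu)^2+(\alpha-1)(1-\beta)$. Then*

$$\frac{\det G_+}{\det G}=\frac{\Phi}{(1-z)^2},\tag{7}$$

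$$\frac{B_+}B=1+\frac{2(1-\mu)pq-p^2(1-\beta)+(\alpha-1)q^2}{\Phi},\tag{8}$$

$$\Phi\,\frac{B_+}B\ge\beta-q^2-2(\mu-pq).\tag{9}$$

*In particular, $\Phi'=\Phi>0$.*

**Proof** The Sherman–Morrison formula gives $R_+=R+rRvu^\top R/(1-z)$. Put $\eta=u-\zeta$ and $M=I-\eta u^\top/(1-z)$, viewed as a map from $\mathcal U$ to $\mathcal U_+$. Then

$$g_+=Mg,\qquad Z_+=MZ|_{\mathcal V_+}.\tag{10}$$

The map $M$ fixes $\mathcal U_+$ and satisfies $Mu=M\zeta$. Consequently,

$$G_+=M\big(\tau(I-uu^\top)+(1-\tau)(ZZ^\top-\zeta\zeta^\top)\big)M^\top=M(G-uu^\top)M^\top.$$

The map $x\mapsto(Mx,\,u^\top x/(1-z))$ has absolute determinant $1/(1-z)$ and sends $\eta$ to $(0,1)$. Hence $(1-z)^2\det G_+$ is the coefficient of the scalar $y$ in

$$\det(G-uu^\top+y\eta\eta^\top)=\det G\,\big[(1-\alpha)(1+y\langle\eta,\eta\rangle)+y\langle u,\eta\rangle^2\big].$$

Substituting $\langle\eta,\eta\rangle=\alpha+\beta-2\mu$ and $\langle u,\eta\rangle=\alpha-\mu$ proves (7).

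This determinant calculation is valid for any positive definite matrix in place of $G$. Apply it to $G+ygg^\top$, whose update is $G_++yg_+g_+^\top$. Divide by $y$ and let $y\to\infty$. The three inner products tend to $\alpha-p^2$, $\beta-q^2$ and $\mu-pq$. Comparison with (7) gives

$$\Phi B_+/B=(1-\mu+pq)^2+(\alpha-p^2-1)(1-\beta+q^2).$$

Expanding proves (8). Using $\alpha-p^2\ge0$ and $1-\beta+q^2\ge0$ proves (9). ∎

Put $r_\tau=\tau+(1-\tau)r^2$. Our potential, and the conditional mean of $\beta$ in a forward step, are

$$\Psi(\tau)=\tau^2BB'\,\frac{\det G}{r_\tau^{\,d}},\qquad\bar\beta(\tau)=\frac1d\operatorname{tr}(Z^\top G^{-1}Z).$$

Both are unchanged by transposition. Since $G,G'\succeq\tau I$,

$$\Psi(\tau)\le\|g\|^2\|h\|^2\det G/r_\tau^{\,d}.\tag{11}$$

**Lemma 8** *For $0<\tilde\tau<\tau\le1$,*

$$\Psi(\tau)\ge\Psi(\tilde\tau)\exp\Big[d\Big(1-\frac{\tilde\tau}\tau\Big)\Big(\frac{r^2}{r_\tau}-\bar\beta(\tau)\Big)\Big].$$

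*Moreover, $\bar\beta(\tau)\le r^2/r_\tau$ and $\det G\le\tau^{d(1-\bar\beta(\tau))}$.*

**Proof** Both $\tau B$ and $\tau B'$ are nondecreasing in $\tau$. For a singular value $\sigma\le r$ of $Z$, let $\sigma_\tau=\tau+(1-\tau)\sigma^2$. Then

$$\frac{\partial}{\partial\tau}\log\frac{\sigma_\tau}{r_\tau}=\frac{r^2-\sigma^2}{r_\tau\sigma_\tau}=\frac1\tau\Big(\frac{r^2}{r_\tau}-\frac{\sigma^2}{\sigma_\tau}\Big).$$

The middle expression is nonnegative and nonincreasing in $\tau$. Bound it below by its value at the right endpoint, integrate, and sum over the singular values. This proves the first two claims.

For the last claim, put $x=\sigma^2/\sigma_\tau\in[0,1]$. Then $\tau/\sigma_\tau=1-x+x\tau\ge\tau^x$, so $\sigma_\tau\le\tau^{1-x}$. Multiply over the singular values. ∎

We can now bound the progress of an arbitrary sequence of rounds. Let

$$\nu(j)=1+\Big(1+\frac\delta2\Big)\frac j{N-j},$$

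so that $\nu(j)\le7/\delta$ for $j\le J$.

**Lemma 9** *Consider any adaptive sequence of rounds with at most $J$ steps in total. Let $D_j$ be the sum of $\nu(i)$ over the indices $i<j$ at which a round began. With probability at least $0.97$, simultaneously at the ends of all rounds,*

$$\|g_j\|\,\|h_j\|\ge e^{-K}r^{\min\{j,D_j\}}.$$

**Proof** Add rounds if necessary, so that there are exactly $J$ steps. The state at the end of a round does not depend on how the round is divided into steps, so we may choose the division.

In a forward round, let $\mathcal S_j=\mathcal S\cap\mathcal U_j$ be the part not yet revealed. Take $u_j$ parallel to $\Pi_{\mathcal S_j}g_j$, or any unit vector in $\mathcal S_j$ if this projection vanishes. When $g_j\ne0$, put

$$\pi_j=(u_j^\top g_j)^2/\|g_j\|^2,$$

and otherwise put $\pi_j=0$. Treat backward rounds symmetrically. Let $m_j=\bar\beta_j(1)$ be the mean squared singular value of $Z_j$.

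*Part 1: random fluctuations.* Set

$$\tau_j=e^{-50/\delta}\frac{d_J(d_J-1)}{d_j(d_j-1)}.$$

Then $1/K\le\tau_j\le e^{-50/\delta}$ and $1-\tau_j/\tau_{j+1}=2/d_j$.

Call step $j$ *admissible* if $g_j,h_j\ne0$ and $\bar\beta_j(\tau_{j+1})\ge1/2$. This is decided by the past, and it implies $m_j\ge\tau_0/2$.

For an admissible forward step, let $\omega_j\in\mathbb R^{10}$ list the five quantities

$$z,\quad\mu,\quad q,\quad p',\quad\beta-\bar\beta,$$

evaluated at both $\tau=\tau_{j+1}$ and $\tau=1$. Use the symmetric definition for a backward step, and set $\omega_j=0$ for an inadmissible step.

Each coordinate is a mean-zero, $K$-Lipschitz function of the uniform unit vector $v$. By Lévy's inequality (Meckes, 2019, Chapter 5), its absolute value exceeds $x$ with probability at most $Ke^{-dx^2/K}$. As $d\ge\delta N/4$, conditionally on the past,

$$\mathbb E\,\omega_j=0,\qquad\mathbb E\|\omega_j\|^2\le K/N,\qquad\mathbb E\|\omega_j\|^4\le K/N^2.\tag{12}$$

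Suppose a forward step is admissible and $\|\omega_j\|\le N^{-1/8}$. At $\tau=\tau_{j+1}$, use (7), (9), and the primed version of (8) to get

$$\frac{\Psi_{j+1}(\tau)}{r_\tau\Psi_j(\tau)}\ge\frac{\beta-q^2-2(\mu-pq)}{(1-z)^2}\Big(1+\frac{2(1-\mu)p'q'-p'^2}{\Phi}\Big).$$

The right side depends on $\omega_j$ and on the parameters $\alpha,p,q',\bar\beta$, which are determined by the past. By (6) and admissibility, these parameters lie in a compact set depending only on $\delta$. At $\omega_j=0$ we have $\Phi\ge1$, and the two factors equal $\bar\beta\ge1/2$ and $1$. Both factors are therefore positive for large $N$, and Taylor's theorem gives

$$\log\frac{\Psi_{j+1}(\tau)}{\Psi_j(\tau)}\ge\log\big(r_\tau\bar\beta_j(\tau)\big)+\ell_j^\top\omega_j-K\|\omega_j\|^2.\tag{13}$$

Here $\ell_j$ is determined by the past and $\|\ell_j\|\le K$.

At $\tau=1$ we have $\alpha=\alpha'=1$ and $p^2=\pi_j$. At $\omega_j=0$, the right sides of (8) and its primed version equal $1-\pi_j(1-m_j)\ge\tau_0/2$ and $1$, respectively. Their parameters $p,q',\beta',m_j$ are bounded and determined by the past. Writing $Y_j=\log(\|g_j\|^2\|h_j\|^2)$, we obtain in the same way

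$$\big|Y_{j+1}-Y_j-\log\big(1-\pi_j(1-m_j)\big)-\tilde\ell_j^\top\omega_j\big|\le K\|\omega_j\|^2,\tag{14}$$

where $\tilde\ell_j$ is determined by the past and $\|\tilde\ell_j\|\le K$. Set $\ell_j=\tilde\ell_j=0$ at inadmissible steps.

By (12), Markov's inequality and Doob's $L^2$ maximal inequality, there is an event $\mathcal E$ of probability at least $0.98$ on which:

- $\|\omega_j\|\le N^{-1/8}$ for every $j$;
- $\sum_j\|\omega_j\|^2\le K$;
- all partial sums of $\ell_j^\top\omega_j$ and of $\tilde\ell_j^\top\omega_j$ have absolute value at most $K$.

*Part 2: the potential.* We show by induction that on $\mathcal E$ all steps are admissible and

$$\Psi_j(\tau_j)\ge e^{-K}r^{2j}.\tag{15}$$

Initially $\Psi_0(\tau_0)\ge\tau_0^2$. At an admissible step, $1/2\le\bar\beta\le r^2/r_\tau$, so

$$\log(r_\tau\bar\beta)\ge\log r^2-2(r^2/r_\tau-\bar\beta).$$

By Lemma 8, increasing $\tau$ from $\tau_j$ to $\tau_{j+1}$ before the step raises $\log\Psi$ by at least the subtracted term. Summing (13) therefore proves (15) whenever all earlier steps are admissible, with a constant independent of $j$.

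Now suppose (15) holds at an index $j<J$. Then $g_j,h_j\neq0$. At $\tau=\tau_{j+1}$, Lemmas 6 and 8 and inequality (11) give

$$\det G_j\ge e^{-K}r^{2N}N^{-4}\ge e^{-K}100^{-N}N^{-4}.$$

If $\bar\beta_j(\tau)<1/2$, Lemma 8 would also give $\det G_j\le\tau^{d/2}\le e^{-6.25N}$. For large $N$ this is a contradiction, so step $j$ is admissible. This completes the induction.

Since $\det G\le r_\tau^{\,d}$, inequalities (11) and (15) already yield

$$\|g_j\|\,\|h_j\|\ge e^{-K}r^j.\tag{16}$$

*Part 3: the mean squared singular value.* On $\mathcal E$, summing (14) gives $Y_j\le K$. By (11), (15) and the arithmetic-geometric mean inequality, at $\tau=\tau_j$,

$$\frac{\tau+(1-\tau)m_j}{r_\tau}\ge e^{-y},\qquad y=\frac{2\lambda j+K}{N-j}\le\frac{20}\delta .$$

The function $x\mapsto-\log[(\tau+(1-\tau)r^2e^{-x})/r_\tau]$ is strictly increasing and vanishes at zero. Its derivative is at least $1/(1+\delta/2)$ on $[0,30/\delta]$, because $\tau\le e^{-50/\delta}$ and $r\ge0.1$. Hence $m_j\ge r^2e^{-(1+\delta/2)y}$, which gives

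$$-\log m_j\le2\lambda\nu(j)+K/N.$$

Concavity gives $\log(1-\pi(1-m))\ge\pi\log m$. Summing (14) again,

$$Y_j\ge-2\lambda\sum_{i<j}\pi_i\nu(i)-K.\tag{17}$$

*Part 4: later steps of a round.* The first steps of the rounds contribute at most $D_j$ to the sum in (17). We show that all other steps together contribute at most $K$.

Suppose steps $j$ and $j+1$ belong to the same forward round. By our choice of $u_j$, both $g_j$ and $u_j$ are orthogonal to $\mathcal S_{j+1}$. Equation (10) gives

$$\Pi_{\mathcal S_{j+1}}g_{j+1}=\frac{u_j^\top g_j}{1-z}\,\Pi_{\mathcal S_{j+1}}\zeta.$$

If step $j$ is admissible and $\|\omega_j\|\le N^{-1/8}$, then (8) at $\tau=1$ shows that $\|g_{j+1}\|^2\ge(\tau_0/4)\|g_j\|^2$. Therefore

$$\pi_{j+1}\le K_1\pi_j\|\Pi_{\mathcal S_{j+1}}\zeta\|^2,\tag{18}$$

where $K_1$ depends only on $\delta$. The subspace $\mathcal S_{j+1}$ is known before $v_j$ is drawn. The last factor in (18) thus has conditional mean at most $\dim\mathcal S/d\le4\dim\mathcal S/(\delta N)$.

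We may assume from the outset that every round has dimension at most $\delta N/(8K_1)$. Indeed, splitting larger rounds creates at most $K$ additional rounds in total. This increases $D_j$ by at most $K$, which affects only the constant in the lemma.

Let $\tilde\pi_j=\pi_j$ if every earlier step was admissible and had $\|\omega_i\|\le N^{-1/8}$, and let $\tilde\pi_j=0$ otherwise. Within a round, (18) gives

$$\mathbb E[\tilde\pi_{j+1}\mid\text{the past before step }j]\le\frac{4K_1\dim\mathcal S}{\delta N}\,\tilde\pi_j\le\frac12\tilde\pi_j.$$

Let $\Sigma$ be the sum of $\tilde\pi_j$ over steps that are not first in their round. Use the middle bound when step $j$ is first, and the last bound otherwise. Since the dimensions of the rounds sum to at most $N$,

$$\mathbb E\,\Sigma\le4K_1/\delta+\tfrac12\mathbb E\,\Sigma.$$

Hence $\Sigma\le K$ with probability at least $0.99$. On $\mathcal E$ we have $\tilde\pi_j=\pi_j$ for all $j$. When both events hold, (17) gives $Y_j\ge-2\lambda D_j-K$. Together with (16), this proves the lemma. ∎

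## Appendix B. Proof of Proposition 4

We first bound $\|s\|$. For $i\ge1$, $\mathbb E\operatorname{tr}Q^i$ equals $1$ if $i$ is even and $0$ if $i$ is odd. This follows from two classical facts (Macdonald, 1995, Chapters I and VII). The $i$th power sum is the alternating sum of the Schur functions of hooks of size $i$. The integral over the orthogonal group of a Schur function with at most $N$ rows is $1$ if all row lengths are even, and $0$ otherwise. Only the one-row hook can contribute.

By conjugation invariance, $\mathbb E\,Q^i$ is a multiple of $I$. Expanding $s$ in powers of $Q$ therefore gives

$$\mathbb E\|s\|^2=\frac{1+2\sum_{i\ge1}r^i\,\mathbb E\,e_1^\top Q^ie_1}{1-r^2}=\frac1{1-r^2}\Big(1+\frac{2r^2}{N(1-r^2)}\Big)\le\frac3{1-r^2}\le\frac9\lambda.$$

Thus $\|s\|^2\le900/\lambda$ with probability at least $0.99$.

Let $w$ be the output, and put

$$\hat s=\frac{(I-rQ^\top)w}{(1-r)^2},\qquad\hat s'=\frac{(I-rQ)w}{(1-r)^2}.$$

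Since $I-rQ$ commutes with its transpose, (5) gives

$$\frac{\phi(w)-\phi^*}{\phi(0)-\phi^*}=\frac{\|\hat s-s\|^2}{\|s\|^2}=\frac{\|\hat s'-s'\|^2}{\|s\|^2}.\tag{19}$$

For the analysis, continue after the algorithm stops. Ask in turn for $Qw$, $Q^\top w$, $Q\hat s$ and $Q^\top\hat s'$. At the resulting index $j_1$, we have $\hat s\perp\mathcal U_{j_1}$ and $\hat s'\perp\mathcal V_{j_1}$.

Then make $k'=\lceil\delta/(4\lambda)\rceil$ rounds of dimension one. In each, go forward along $g_j$ if $\|g_j\|\ge\|h_j\|$, and backward along $h_j$ otherwise. If both vanish, choose arbitrarily. The total number of steps is at most $\bar n+5+\delta N/4\le J$.

The new vectors $u_j$ are orthonormal and orthogonal to $\hat s$. Likewise, the new vectors $v_j$ are orthonormal and orthogonal to $\hat s'$. Bessel's inequality and Lemma 6 imply

$$\|\hat s-s\|^2+\|\hat s'-s'\|^2\ge\frac14\sum_{j=j_1}^{j_1+k'-1}\|g_j\|\,\|h_j\|.\tag{20}$$

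The algorithm's $i$th pass begins at an index $j\le k_{i-1}<\bar n$. For large $n$ we have $(1+\delta/2)\bar n\le N$, and therefore

$$\nu(j)\le\frac1{1-(1+\delta/2)j/N}\le\frac1{1-k_{i-1}/\bar n}.$$

Every index in (20) thus satisfies

$$\min\{j,D_j\}\le\min\{k_t,D\}+7(k'+4)/\delta.$$

Since $\lambda(k'+4)\le K$, Lemma 9 bounds the right side of (20) below by $k'e^{-K}r^{\min\{k_t,D\}}$. Combine this with (19), $k'\ge\delta/(4\lambda)$ and $\|s\|^2\le900/\lambda$. The proposition follows, with failure probability at most $0.04$. ∎

## Appendix C. Proof of Theorem 5

The notation here is independent of Appendices A and B. Let $A=I+2CX^\top X$ be the Hessian, so that $I\preceq A\preceq\kappa I$.

For an initial matrix $P$, let $\mathcal W=\operatorname{range}(P)^\perp$ and define

$$F(y)=\min_x f(w_0+y+Px),\qquad y\in\mathcal W.$$

The inverse Hessian of $F$ is the compression of $A^{-1}$ to $\mathcal W$. Let $\kappa'$ be its condition number. At each iterate of Algorithm 1, the gradient of $f$ equals the corresponding gradient of $F$. The algorithm therefore performs CG on $F$. As $F(0)\le f(w_0)$, we get $\operatorname{err}(w^{(j)})\le4e^{-4j/\sqrt{\kappa'}}$. It suffices to arrange that

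$$\sqrt{\kappa'}=O\big(\gamma\log(1/\gamma)\sqrt\kappa\big).\tag{21}$$

We use the following consequence of Gaussian comparison and concentration (Gordon, 1985; Davidson and Szarek, 2001).

> **Fact.** Let $\Gamma$ be an $n'\times m'$ standard Gaussian matrix with $n'\ge m'$, and let $H$ be fixed with $\|H\|\le1$. With probability at least $1-2e^{-m'/2}$, all values $\|H\Gamma x\|$ with $\|x\|=1$ lie within $2\sqrt{m'}$ of one deterministic number. If $H=I$, that number may be taken to be $\sqrt{n'}$.

Put $m=\lceil2\gamma n\rceil$ and $\sigma=8000\,\gamma\log(1/\gamma)$. Choose $\gamma_0$ small enough that $2\sigma^2<1$. Every random event used below has probability tending to one as $n\to\infty$, uniformly in $A$ and $\kappa$.

*Choosing a case.* Let $\mathcal N(x)$ count the eigenvalues of $A/\kappa$ that are at most $x$. Take the function on $[0,1]$ that equals $1$ up to $\sigma^2$, equals $0$ from $2\sigma^2$ on, and is linear in between. Approximate it uniformly within $\gamma$ by a polynomial $\psi$ depending only on $\gamma$.

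For a standard Gaussian vector $g$, compute $E=g^\top\psi(A/\kappa)g$ using $2\deg\psi$ products. Its mean is $\operatorname{tr}\psi(A/\kappa)$ and its variance is at most $8n$. By Chebyshev's inequality, we may assume that it is within $\gamma n$ of its mean. Then

$$\mathcal N(\sigma^2)-m\le E\le\mathcal N(2\sigma^2)+m.$$

*Case 1: $E\ge10m$.* Here $\mathcal N(2\sigma^2)\ge9m$. Draw an $n\times m$ Gaussian matrix $\Gamma$, and let $P$ be a basis of $\operatorname{range}(\Gamma)^\perp$. Caching $XP$ takes $n-m\le(1-2\gamma)n$ products.

In an eigenbasis of $A$, apply the Fact to the $9m$ rows of $\Gamma$ belonging to the smallest eigenvalues. This submatrix has least singular value at least $\sqrt m$. Hence, for every unit $x$,

$$\|A^{-1/2}\Gamma x\|\ge\sqrt{m/(2\sigma^2\kappa)}.$$

By the Fact with $H=A^{-1/2}$, the largest and smallest values of the left side differ by at most $4\sqrt m$. By the Fact with $H=I$, the singular values of $\Gamma$ differ by a factor of at most $3$. Since $\mathcal W=\operatorname{range}(\Gamma)$,

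$$\sqrt{\kappa'}\le3\big(1+4\sqrt2\,\sigma\sqrt\kappa\big).$$

As $\sigma\sqrt\kappa\ge1$, this proves (21).

*Case 2: $E<10m$.* Here $\mathcal N(\sigma^2)\le11m$. Let $q=\lceil1/(4000\gamma)\rceil$, let $T_q$ be the Chebyshev polynomial of degree $q$, and define

$$\chi(x)=T_q\Big(\frac{1+\sigma^2-2x}{1-\sigma^2}\Big).$$

Then $|\chi|\le1$ on $[\sigma^2,1]$. On $[0,\sigma^2/2]$, the argument of $T_q$ is at least $\cosh\sigma$, so $\chi\ge e^{q\sigma}/2\ge1/(2\gamma^2)$.

Draw an $n\times99m$ Gaussian matrix $\Gamma$ and take $P=\chi(A/\kappa)\Gamma$. Computing $P$ and $XP$ takes $2q+1$ passes and $99m(2q+1)\le n/2$ products.

Let $y\in\mathcal W$ be a unit vector, and put $z=\chi(A/\kappa)y$, so that $\Gamma^\top z=0$. In an eigenbasis of $A$, use subscript $1$ for the $11m$ smallest eigenvalues and subscript $2$ for the rest. Then

$$\Gamma_1^\top z_1=-\Gamma_2^\top z_2,\qquad\|z_2\|\le1.$$

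By the Fact, $\Gamma_1^\top$ has least singular value at least $\sqrt{11m}$, and $\|\Gamma\|\le2\sqrt n$. Hence $\|z_1\|\le\gamma^{-1/2}$. The component of $y$ on eigenvalues of $A/\kappa$ at most $\sigma^2/2$ therefore has norm at most $2\gamma^{3/2}$. It follows that

$$\frac1\kappa\le y^\top A^{-1}y\le4\gamma^3+\frac2{\sigma^2\kappa}.$$

Using $\sigma\ge\gamma$ and $\kappa\ge\gamma^{-4}$, we obtain $\kappa'\le4\gamma^3\kappa+2/\sigma^2\le6\gamma^2\kappa$, which proves (21).

In either case, including the test and the product $Xw_0$, at most $(1-\gamma)n$ products are used when $n$ is large. The number of passes is bounded in terms of $\gamma$ alone. ∎
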